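# Lazy Factored Inference That Competes with Every Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy factored inference (LFI) bounds a posterior probability in a possibly infinite probabilistic program by running a factored algorithm on a finite expansion of the program. Its main theorem says that the bounds tighten with depth, provided that inference is exact and no new evidence appears. We present an anytime algorithm whose bounds are valid and nested without these provisos, and which competes with expansions of every shape. If some expansion of size $n$ and treewidth $w$ gives bounds that are $\varepsilon$ apart, the algorithm gives bounds at most $(2+\eta)\varepsilon$ apart in expected time $(n/\eta)^{O(w\log n)}$. It is told nothing about that expansion, and the time bound involves neither $\varepsilon$ nor the probability of the evidence. Randomness affects how quickly the bounds tighten, but never whether they are correct.

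## 1. INTRODUCTION

A short probabilistic program can describe infinitely many random variables, so exact inference must often give way to bounds. Lazy factored inference (LFI) (Pfeffer et al., 2015) expands a program to depth $d$, gives the unexpanded part a special value $*$, and applies a factored algorithm such as variable elimination (VE). Theorem 2 of that paper states that the bounds at depth $d+1$ lie inside those at depth $d$. It assumes that the factored algorithm is exact and that the deeper expansion meets no new evidence. The paper leaves approximate inference and the choice of what to expand as future work.

Later research has established soundness and convergence of such bounds for almost surely terminating programs (Beutner, Ong, and Zaiser, 2022; Zaiser, Murawski, and Ong, 2025). These results do not compare the cost of a bound with the cost of the cheapest expansion that would give it, and the difference can be exponential. Expanding by depth wastes effort on unlikely branches. Moreover, VE is exponential in treewidth, so a few badly chosen variables can make an expansion useless. Searching for a good expansion by brute force is exponential in its size.

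In this paper we present *lazy recursive conditioning (LRC)*, which comes within a factor $2+\eta$ of every expansion in time quasi-polynomial in the cost of exact inference on that expansion. LRC does not try to identify the best expansion. It explores a network that may have large treewidth and performs approximate inference on it, in a way that can lose probability mass but cannot overcount it. The central step is a rule for dividing random variables between two subproblems. In expectation, the rule discards no more useful mass than useless mass, although the algorithm cannot tell the two apart. To our knowledge, no earlier method for guaranteed bounds has a subexponential running time relative to the best expansion.

We begin with an example, and then describe the algorithm and its four steps. Next we state the main theorem and discuss related work. All proofs are in the supplement at the end of the paper.

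## 2. TWO-BRANCH EXAMPLE

The following program uses the notation of Figaro, the language of the LFI paper. Every call denotes a new element, which is created only when needed. For a parameter $k\ge 12$, the element `z` equals 0 with probability $2/k$ and is otherwise uniform on $\{1,\dots,k\}$.

```
def parity(j: Int): Element[Boolean] =
  if (j == 0) Flip(0.5)
  else Apply(Flip(0.5), parity(j-1), xor)

def tree(j: Int): Element[Boolean] =
  if (j == 0) Constant(true)
  else Apply(tree(j-1), tree(j-1), xor)

val easy = parity(k)
val query = Chain(z, (i: Int) =>
  if (i == 0) tree(k*k) else easy)
```

Expanding everything except `tree` gives a network with $O(k)$ elements and treewidth 1, and bounds that are $2/k$ apart. Three standard strategies need exponential time to bring the gap below $1/2$.

- Expansion by depth leaves the gap at 1 until the depth exceeds $k$. By then it has created at least $2^k$ elements of `tree`.
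- Best-first expansion works wherever the most probability is waiting. It prefers the branch `z = 0` to each of the others, so it completes `tree` first.
- Enumeration of executions gains less than $2^{-k}$ from each execution through `easy`.

LRC reaches gap $6/k$ in expected time $k^{O(\log k)}$. In this example the good expansion is easy to spot. In general, the cheap and the expensive parts of a program share variables, and nothing marks the boundary between them.

## 3. THE LRC ALGORITHM FOR PROBABILISTIC PROGRAMMING

We first fix a model of programs and of their expansions.

**Definition 1 (Program).** *A program is a countable set of elements, one of which is the root $R$. A* coin *is an element with a finite distribution with rational probabilities. Every other element has a first argument $X$, a map $F$ from values to elements, and a map $H$ from pairs of values to values. It is evaluated by requesting the value $x$ of $X$, then requesting the value $y$ of its second argument $F(x)$, and returning $H(x,y)$. No element is directly or indirectly an argument of itself, but infinite chains of arguments are allowed. A* world *assigns independent values to the coins.*

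`Chain` is the case $H(x,y)=y$, and `Apply` is the case of constant $F$. Longer argument lists are written with nested pairs. Constants are coins with one value.

The root checks the evidence. It returns a special value $\bot$ if the evidence fails, and the value of the query otherwise. Several observations are checked in sequence, and a recursion may generate any number of them. A soft constraint with rational weights in $[0,1]$ is an observed `Flip`. We write $p(v)$ for the probability that evaluation of $R$ terminates with value $v$, and we assume $p(\bot)<1$.

**Definition 2 (Expansion).** *The* entries *of an element $E$ are:*

- *its* header*, which gives its distribution or names its first argument;*
- *for each $x$, an entry that names $F(x)$;*
- *for each $(x,y)$, an entry that gives $H(x,y)$.*

*The cost of an entry is the time needed to compute it, and is at least its length in bits. An* expansion *$S$ is a finite set of entries, and its* size *is their total cost. The vertices of the graph $\mathcal G(S)$ are the elements whose headers lie in $S$. There is an edge from a vertex $E$ to a vertex $X$ if an entry of $E$ in $S$ names $X$. The* treewidth *of $S$ is that of the underlying undirected graph.*

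Evaluation *in $S$* proceeds as usual until it needs an entry outside $S$. It is then *blocked* at that entry and returns $*$. Let $m_S(v)$ be the probability that $R$ evaluates to $v$ in $S$. Let $r_S=1-\sum_v m_S(v)$ be the probability that it is blocked. Sums over $v$ include $\bot$ and exclude $*$.

**Definition 3 (Certified Vector).** *A finitely supported vector $V$ is* certified *if $0\le V(v)\le p(v)$ for all $v$. It gives the following bounds for a query value $q$:*
$$l_V(q)=\frac{V(q)}{1-V(\bot)},\qquad u_V(q)=1-\sum_{v\ne q,\bot}l_V(v).$$
*Their difference, which is the same for all $q$, is*
$$\operatorname{gap}(V)=\frac{1-\sum_vV(v)}{1-V(\bot)}.$$

Each $m_S$ is certified, and we call $\operatorname{gap}(m_S)$ the gap of $S$. LFI with exact inference and one evidence element returns these bounds for $V=m_S$, where $S$ holds the entries tabulated at the chosen depth. We compare LRC with all expansions, including those that no depth produces.

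LRC repeatedly runs *trials*. A trial takes guesses $n\ge2$ and $w\ge1$ for the size and treewidth of a good expansion, an accuracy $\eta\in(0,1]$, and an index $i\le n$. It has four steps:

1. Build a small base expansion, and solve it exactly.
2. Explore beyond the base by sampling worlds that it leaves blocked.
3. Compute a certified vector on the explored network by cutting and splitting.
4. Merge this vector with earlier ones, and report bounds.

We assume that a draw from an explicitly given rational distribution takes polynomial time.

## 4. THE STEPS OF LRC

### 4.1 STEP 1: BUILD A BASE

Start from $C_0=\emptyset$. Obtain $C_{j+1}$ from $C_j$ by adding the entry at which $R$ is most likely to be blocked, breaking ties in a fixed way. If $r_{C_j}=0$, put $C_{j+1}=C_j$. The *base* is $C=C_i$. The trial is abandoned if the size exceeds $n$ or the treewidth exceeds $w$ along the way.

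Write $\rho=r_C$. If $\rho=0$, the trial passes $m_C$ to Step 4 and ends. Otherwise, a *residual sample* is a random world conditioned on $R$ being blocked in $C$.

**Proposition 1.** *The base and $m_C$ can be computed, and a residual sample drawn, in time $n^{O(w)}$. For every expansion $S$ of size at most $n$ and treewidth at most $w$, there is an index $i\le n$ such that $C_i\subseteq S$ and $r_{C_i}\le(n+1)r_S$.*

The factor $n+1$ can make the bounds of the base vacuous, as it does in Section 2. The purpose of the base is to make sampling efficient. Events whose probability is comparable to $r_S$ become visible in residual samples, however small $r_S$ is.

### 4.2 STEP 2: EXPLORE BEYOND THE BASE

Draw $s_1=\lceil 8n(n+1)/\eta\rceil$ residual samples. In each, evaluate $R$ in the full program, caching the values of elements. Stop that evaluation as soon as the distinct entries it has consulted cost more than $n$. Let $W$ consist of $C$ and all entries obtained within these budgets. Its size is at most $N=n(s_1+1)$.

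**Proposition 2.** *Let $S$ have size at most $n$, with $C\subseteq S$ and $\rho\le(n+1)r_S$. Then $\mathbb E[r_{S\cap W}]\le(1+\eta/8)\,r_S$.*

Thus $W$ contains nearly all of the useful part of $S$. It contains other entries too, and its treewidth may be far larger than $w$.

### 4.3 STEP 3: CUT AND SPLIT

#### 4.3.1 Problems

A *problem* is a tuple $P=(\kappa,\Gamma,J,U)$ with these components:

- $\kappa$ assigns a value or $*$ to each member of a finite set $K$ of *cut elements*.
- $\Gamma\subseteq K$ is a set of *goals*, none of which is assigned $*$.
- $J$ is a subset of $K$.
- $U$ is a set of coins whose headers lie in $W$.

The *local evaluation* of an element is its evaluation in $W$, with one change. Whenever an argument $X\in K$ is requested, $\kappa(X)$ is supplied and $X$ is not evaluated. We then say that $X$ is *used*. Using an element assigned $*$ blocks the evaluation. A coin is *read* when its value is looked up in the world, which includes the case of a goal that is itself a coin.

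The event $A(P)$ consists of the worlds in which:

1. the local evaluation of every goal $E$ returns $\kappa(E)$;
2. the set of cut elements used by these evaluations is exactly $J$; and
3. every coin that they read lies in $U$.

This event depends only on the coins in $U$.

The *root problem* $P_v$ has the single cut element and goal $R$, with $\kappa(R)=v$. It has $J=\emptyset$ and allows every coin of $W$. Hence $\Pr(A(P_v))=m_W(v)$.

A goal is *flat* if it is a coin or if its local evaluation requests only cut elements. Flatness does not depend on the world. If all goals are flat, then $\Pr(A(P))$ is either zero or the product of the probabilities of the coin goals' values, and it is computed directly.

#### 4.3.2 The recursion

The procedure $\mathrm{Solve}(P,B,h,\ell)$ has budgets of $h$ cuts and $\ell$ splits. The event $B$, called the *context*, is an intersection of events of the form $A(P')$. It serves only to guide Section 4.3.3.

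If all goals are flat, Solve returns $\Pr(A(P))$. Otherwise it tries every move below and returns the largest result, or 0 if no move is available.

**Cut on a vertex $X\notin K$ of $\mathcal G(W)$** (if $h>0$). For each value $x$ occurring in $W$, form the child
$$(\kappa[X\mapsto x],\ \Gamma\cup\{X\},\ J\cup\{X\},\ U).$$
Also form the child $(\kappa[X\mapsto *],\Gamma,J,U)$. Solve each child with context $B$ and budgets $(h-1,\ell)$, and add the results.

**Split along a partition $\Gamma=\Gamma_1\sqcup\Gamma_2$** (if $\ell>0$). Divide $U$ into $U_1\sqcup U_2$ as in Section 4.3.3. For every pair $(J_1,J_2)$ with $J_1\cup J_2=J$, let $P_a=(\kappa,\Gamma_a,J_a,U_a)$ for $a=1,2$. The result is
$$\sum_{J_1\cup J_2=J}\mathrm{Solve}\big(P_1,B\cap A(P_2),h,\ell-1\big)\cdot\mathrm{Solve}\big(P_2,B\cap A(P_1),h,\ell-1\big).$$

All calls use fresh randomness. A split is permitted even when the two sides share coins. It makes them independent by giving each coin to one side and discarding the worlds in which the other side reads it.

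Let $\ell_0=\lfloor\log_{3/2}n\rfloor+1$ and $h_0=3(w+1)\ell_0$, and let $\Omega$ be the set of all worlds. Step 3 outputs
$$V(v)=\mathrm{Solve}(P_v,\Omega,h_0,\ell_0)$$
for each value $v$ occurring in $W$, and $V(v)=0$ for all other values.

**Proposition 3.** *Every call returns a number in $[0,\Pr(A(P))]$, however the coins are divided. In particular, $V$ is certified. Step 3 allocates a coin at most $T$ times, where $T=(n/\eta)^{O(w\log n)}$ is computable from $n$, $w$ and $\eta$.*

#### 4.3.3 Allocating the coins

Side $a$ *reaches* a coin $c$ in an expansion $S$ if either of the following holds:

- $c\in\Gamma_a$;
- $\mathcal G(S)$ has a directed path from a non-flat goal in $\Gamma_a$ to $c$ whose vertices after the first lie outside $K$.

The coins of $U$ are allocated one at a time. Let $A'$ be the set of worlds in $A(P)$ in which no coin allocated so far is read by the side that did not receive it. Put $s_2=\lceil4(n+1)T/\eta\rceil$. The next coin $c$ is allocated as follows.

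1. If a side reaches $c$ in the base $C$, that side receives $c$. If both do, side 1 receives it.
2. Otherwise, draw up to $s_2$ residual samples. Stop at the first one that lies in $A'\cap B$ and in which exactly one side reads $c$, and give $c$ to that side. If there is no such sample, give $c$ to side 1.

The second rule adapts the randomized vertex cover algorithm of Pitt (1985). The next theorem says that the whole recursion recovers the mass resolved by a hidden expansion, minus at most as much mass as that expansion leaves unresolved, up to a small error.

**Theorem 1.** *Fix $W$, and let $S'$ be any expansion of size at most $n$ and treewidth at most $w$ with $C\subseteq S'\subseteq W$. There are numbers $\delta_v\ge0$ with $\sum_v\delta_v\le\rho T/s_2$ such that, for every $v$,*
$$\mathbb E[V(v)]\ \ge\ 2m_{S'}(v)-p(v)-\delta_v.$$

### 4.4 STEP 4: MERGE AND REPORT

LRC runs in stages $b=2,4,8,\dots$. Stage $b$ considers every admissible tuple $(n,w,1/\eta,i)$ of integers at most $b$. For each tuple it runs $b$ independent trials, abandoning a trial after $b$ steps. LRC keeps the coordinatewise maximum of the vectors from all completed trials, starting from zero, and reports the bounds of this maximum.

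To say what the bounds mean when evaluation may diverge, call a random variable $\hat R$ a *completion* if it agrees with $R$ whenever evaluation terminates and $\Pr(\hat R\ne\bot)>0$. If $R$ terminates almost surely, every completion gives the ordinary posterior.

**Proposition 4.** *If $V\le V'$ are certified and $\hat R$ is a completion, then*
$$l_V(q)\le l_{V'}(q)\le\Pr(\hat R=q\mid\hat R\ne\bot)\le u_{V'}(q)\le u_V(q).$$

Since $m_S$ increases with $S$, this includes the monotonicity of LFI on our programs.

## 5. ANALYSIS

The main theorem keeps the monotonicity of LFI and adds a guarantee on time. It covers finite and infinite programs, terminating or not. Observations may appear at any depth, since a world that has not yet passed all of them remains blocked. Exact inference is needed only on the base.

**Theorem 2.** *For every program, LRC has the following properties.*

*(a) For every outcome of its random choices, its lower bounds never decrease, its upper bounds never increase, and they enclose $\Pr(\hat R=q\mid\hat R\neq\bot)$ for every completion $\hat R$.*

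*(b) Let $S$ be any expansion of size at most $n$, treewidth at most $w$ and gap $\varepsilon$, where $n\ge2$ and $w\ge1$. For every $\eta\in(0,1]$, the expected time until LRC reports a gap of at most $(2+\eta)\varepsilon$ is*
$$(n/\eta)^{O(w\log n)}.$$
*The constant in the exponent is absolute.*

LRC has no input other than the program, so a single run satisfies (b) for all $S$ and $\eta$ at once. The bound does not deteriorate when the gap or the probability of the evidence is exponentially small in $n$.

Suppose that $\tau$ bounds both $n$ and $2^w$. The running time of tabular VE on $S$, including the computation of its entries, is such a bound when each variable has at least two values. Then LRC reaches gap $3\varepsilon$ in expected time $\tau^{O(\log^2\tau)}$. In this sense it matches the best choice of expansion and elimination order, up to a constant factor in the gap and a quasi-polynomial in the time.

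If $R$ terminates almost surely, there are expansions of arbitrarily small gap. The bounds of LRC then converge to the posterior with probability 1.

The comparison in (b) is with expansions of the program as written, in which observations are checked in sequence. LFI can also keep several observations as separate elements. It can then reject a world because of a later observation while an earlier one is still $*$, and part (b) does not compete with this additional pruning. If all observations terminate almost surely, the vectors obtained in that way are certified, so they can still be merged in Step 4.

## 6. DISCUSSION AND RELATED WORK

### 6.1 GUARANTEED BOUNDS FOR PROBABILISTIC PROGRAMS

The value $*$, the notion of a lazy expansion and the bounds of Definition 3 come from Pfeffer et al. (2015). Bounding a posterior by the unexplored mass goes back at least to Horvitz, Suermondt, and Cooper (1989) and Poole (1993), and Step 1 is a best-first search in that tradition.

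Zaiser, Murawski, and Ong (2025, Theorems 3.4 and 3.5) prove that residual mass bounds for discrete loops are sound, and that they converge under almost sure termination. Beutner, Ong, and Zaiser (2022) prove soundness and completeness results that also cover continuous distributions. Proposition 4 is in the spirit of these results, and we claim no novelty for it. The new content of Theorem 2 is that bounds with property (a) can also have property (b).

Anytime bounds have also been obtained from partial decomposition trees (Olteanu, Huang, and Koch, 2010), incremental compilation of logic programs (Vlasselaer et al., 2016) and incremental belief propagation (Ferreira et al., 2017). Bowers et al. (2025) use laziness to speed up knowledge compilation for functional programs. Peterseim and Lopuhaä-Zwakenberg (2026) give fixed-parameter tractable inference under a treewidth condition on the given program. In Theorem 2, the treewidth condition concerns only an unknown part of the program, and the remainder is arbitrary.

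### 6.2 OTHER RELATED WORK

Křetínský and Meggendorfer (2020) study sets of states that a Markov decision process is unlikely to leave. They find such sets by simulation while retaining rigorous error bounds, and Step 2 uses sampling in the same spirit. Minimizing the number of states is NP-hard even for Markov chains (Ahmadi et al., 2022). Our comparison concerns the cost of inference, which depends on the structure of an expansion as well as its size.

Cuts and splits come from recursive conditioning (Darwiche, 2001), which splits a network only after conditioning has disconnected it. Guessing a balanced decomposition at each level is a familiar route to quasi-polynomial algorithms (Chekuri and Pál, 2005). The allocation rule and its accounting build on Pitt (1985) and on the local ratio method (Bar-Yehuda and Even, 1985). What we add is a split that applies to a network that is still connected, together with a proof that its losses do not compound over the levels of the recursion.

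## 7. CONCLUSION AND FUTURE WORK

We have shown that guaranteed, nested bounds can come within a factor $2+\eta$ of every lazy expansion, in time quasi-polynomial in the cost of solving that expansion exactly. The result is theoretical. We have not implemented LRC, and its exhaustive search would need heuristics to be practical.

Several questions remain open. We do not know whether the time can be reduced to $n^{O(w)}$, whether the factor 2 can be brought close to 1, or whether the algorithm can be made deterministic. It would also be useful to compete with expansions that check several observations in parallel.

## References

Ahmadi, A., Chatterjee, K., Goharshady, A. K., Meggendorfer, T., Safavi, R., and Žikelić, Đ. (2022). Algorithms and hardness results for computing cores of Markov chains. *FSTTCS*.

Arnborg, S., Corneil, D. G., and Proskurowski, A. (1987). Complexity of finding embeddings in a k-tree. *SIAM Journal on Algebraic and Discrete Methods* 8.

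Bar-Yehuda, R., and Even, S. (1985). A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25.

Beutner, R., Ong, C.-H. L., and Zaiser, F. (2022). Guaranteed bounds for posterior inference in universal probabilistic programming. *PLDI*.

Bowers, M., Lew, A. K., Tenenbaum, J. B., Solar-Lezama, A., and Mansinghka, V. K. (2025). Stochastic lazy knowledge compilation for inference in discrete probabilistic programs. *PLDI*.

Chekuri, C., and Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. *FOCS*.

Cygan, M., et al. (2015). *Parameterized Algorithms*. Springer.

Darwiche, A. (2001). Recursive conditioning. *Artificial Intelligence* 126.

Dechter, R. (1999). Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence* 113.

Ferreira, G. A., Bertrand, Q., Maussion, C., and de Salvo Braz, R. (2017). Anytime exact belief propagation. arXiv:1707.08704.

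Horvitz, E. J., Suermondt, H. J., and Cooper, G. F. (1989). Bounded conditioning: Flexible inference for decisions under scarce resources. *UAI*.

Křetínský, J., and Meggendorfer, T. (2020). Of cores: A partial-exploration framework for Markov decision processes. *Logical Methods in Computer Science* 16(4).

Olteanu, D., Huang, J., and Koch, C. (2010). Approximate confidence computation in probabilistic databases. *ICDE*.

Peterseim, B., and Lopuhaä-Zwakenberg, M. (2026). Fixed-parameter tractable inference for discrete probabilistic programs, via string diagram algebraisation. arXiv:2604.25321.

Pfeffer, A., Ruttenberg, B., Sliva, A., Howard, M., and Takata, G. (2015). Lazy factored inference for functional probabilistic programming. arXiv:1509.03564.

Pitt, L. (1985). A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University.

Poole, D. (1993). The use of conflicts in searching Bayesian networks. *UAI*.

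Vlasselaer, J., Van den Broeck, G., Kimmig, A., Meert, W., and De Raedt, L. (2016). $T_P$-compilation for inference in probabilistic logic programs. *International Journal of Approximate Reasoning* 78.

Zaiser, F., Murawski, A. S., and Ong, C.-H. L. (2025). Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. *POPL*.

## SUPPLEMENT: PROOFS

We use three standard facts about a graph with $n$ vertices and treewidth at most $w$.

- **(F1)** A tree decomposition of width at most $w$ can be found, or shown not to exist, in time $n^{O(w)}$ (Arnborg, Corneil, and Proskurowski, 1987).
- **(F2)** Given factors on its vertices and edges, with ranges of size $n^{O(1)}$, VE computes marginals and draws exact conditional samples in $n^{O(w)}$ operations (Dechter, 1999).
- **(F3)** Its vertices can be partitioned into $L_1,D,L_2$ with $|D|\le w+1$, with $|L_1|,|L_2|\le 2n/3$, and with no edge between $L_1$ and $L_2$ (Cygan et al., 2015, Chapter 7).

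We also use the inequality $x(1-x)^s\le1/s$ for $x\in[0,1]$ and $s\ge1$.

### A.1 PROOF OF PROPOSITION 1

Consider an expansion $C_j$ of size at most $n$ and treewidth at most $w$. Label each $*$ with the entry at which evaluation was blocked. There are $n^{O(1)}$ possible values and labels.

Give each vertex of $\mathcal G(C_j)$ a variable. For a coin, it holds the coin's value. For any other element, it holds the pair of results of the two arguments, with a null second component if the second argument is never requested. This variable determines the result of the element.

The requirement that a component equal the result of the corresponding argument is a factor on an edge. For the second argument $F(x)$, this factor is active only when the first component is $x$. If an argument is not a vertex, the requirement involves just one variable. By acyclicity, each assignment to the coins extends to exactly one assignment satisfying all requirements.

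Facts (F1) and (F2) now give $m_{C_j}$, the probability $\beta_j(e)$ that $R$ is blocked at each entry $e$, and conditional samples of the coins in $C_j$. All numbers have polynomially many bits. The coins outside $C_j$ are independent of the conditioning event, and they are drawn from their priors when needed.

Now suppose $C_j\subseteq S$. A world blocked in $C_j$ at an entry outside $S$ is also blocked in $S$. Therefore
$$\sum_{e\notin S}\beta_j(e)\le r_S.$$
If $\max_e\beta_j(e)>r_S$, the entry added next thus lies in $S\setminus C_j$. This can happen at most $n$ times. So for some $i\le n$ we have $C_i\subseteq S$ and $\max_e\beta_i(e)\le r_S$. Summing separately over entries inside and outside $S$ gives $r_{C_i}\le nr_S+r_S$. All of $C_0,\dots,C_i$ lie in $S$, so the trial is not abandoned. ∎

### A.2 PROOF OF PROPOSITION 2

For $e\in S\setminus C$, let $Y_e$ be the event that evaluation of $R$ in $S$ is not blocked and consults $e$. Every world in $Y_e$ is blocked in $C$, so a residual sample lies in $Y_e$ with probability $\Pr(Y_e)/\rho$. If one does, its evaluation finishes within the budget, and $e\in W$.

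A world that is blocked in $S\cap W$ but not in $S$ lies in $Y_e$ for some $e\in S\setminus W$. Hence
$$\mathbb E[r_{S\cap W}]-r_S\le\sum_{e\in S\setminus C}\Pr(Y_e)\Big(1-\frac{\Pr(Y_e)}{\rho}\Big)^{s_1}\le\frac{n\rho}{s_1}\le\frac{\eta r_S}{8}.\qquad∎$$

### A.3 PROOF OF PROPOSITION 3

**Lemma 1.** *For a cut, $A(P)$ is the disjoint union of the events of the children. On each of these events, the goals of the child and the goals of $P$ consult the same set of entries.*

*Proof.* Fix a world, and let $X$ be the element being cut. By acyclicity, the local evaluation of $X$ never requests $X$. It is therefore the same in $P$ and in every child.

Suppose that no local evaluation of a goal of $P$ requests $X$. These evaluations are then unchanged in the children, and the world lies in $A(P)$ exactly when it lies in the event of the $*$ child. It lies in no other child's event, since the other children require $X$ to be used.

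Suppose instead that some such evaluation requests $X$. That evaluation is blocked in the $*$ child. If the local evaluation of $X$ is blocked, the world lies neither in $A(P)$ nor in any child's event. Otherwise it returns some $x$, and only the child for $x$ is possible. Passing to that child moves the evaluation of $X$ out of the other goals and into a goal of its own. This adds $X$ to the set of used elements. It changes neither the results, nor the entries consulted, nor the coins read. ∎

**Lemma 2.** *For a split, let $A''$ be the set $A'$ after all coins have been allocated. Then $A''$ is the disjoint union of the events $A(P_1)\cap A(P_2)$ over pairs with $J_1\cup J_2=J$. For each pair, $A(P_1)$ and $A(P_2)$ are independent.*

*Proof.* A split leaves $\kappa$ unchanged, so it leaves all local evaluations unchanged. A world determines the sets $J_1,J_2$ used by the two sides. It lies in $A''$ exactly when all goals return their assigned values, $J_1\cup J_2=J$, and each side $a$ reads only coins in $U_a$. The two events depend on the disjoint sets $U_1$ and $U_2$. ∎

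The first claim of the proposition follows by induction from these lemmas and the inclusion $A''\subseteq A(P)$. In particular, $V(v)\le m_W(v)\le p(v)$.

For the count, write $h=h_0$ and $\ell=\ell_0$. Every problem has at most $h+1$ cut elements. A call therefore makes at most $(N+1)^2$ recursive calls through cuts, and at most $2\cdot2^{h+1}\cdot3^{h+1}$ through splits. There are at most $2^{h+\ell+1}$ sequences of move types. Each call makes at most $2^{h+1}N$ allocations of its own, and there are at most $N$ root problems. We may thus take
$$T=N^2\,2^{2h+\ell+2}\,(N+1)^{2h}\,(2\cdot6^{h+1})^{\ell}.$$
This also bounds the number of calls. Since $6^{\ell}=n^{O(1)}$ and $N=(n/\eta)^{O(1)}$, we have $T=N^{O(h)}=(n/\eta)^{O(w\log n)}$. ∎

### A.4 PROOF OF THEOREM 1

Put $\delta=\rho/s_2$. Call a world in $A(P)$ *good* for $P$ if the local evaluations of the goals consult only entries of $S'$, and *bad* otherwise. For $Y\subseteq A(P)$, define
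$$\Phi(Y)=\Pr(\text{good worlds of }Y)-\Pr(\text{bad worlds of }Y),$$
and write $\Phi(P)=\Phi(A(P))$.

Every call $\mathrm{Solve}(P,B,h,\ell)$ in Step 3 has the following properties.

- **(I1)** The context $B$ depends only on coins outside $U$.
- **(I2)** In a world of $A(P)\cap B$, every entry consulted by the goals of $P$ is also consulted by the evaluation of $R$.
- **(I3)** Let $\hat S$ be an expansion. If side $a$ of a split reads $c$ in a world of $A(P)$ while consulting only entries of $\hat S$, then side $a$ reaches $c$ in $\hat S$.

Properties (I1) and (I2) hold at the root. They are preserved by cuts, by Lemma 1. They are preserved by splits because $U_1$ and $U_2$ are disjoint subsets of $U$ and $A(P_1)\cap A(P_2)\subseteq A(P)$.

For (I3), either $c$ is itself a goal of side $a$, or a chain of requests for elements outside $K$ leads from a goal to $c$. In the second case the goal is not flat, and the chain is a path in $\mathcal G(\hat S)$.

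Call a split *proper* if no coin is reached by both sides in $S'$.

**Lemma 3.** *For a proper split,*
$$\Pr(B)\,\mathbb E[\Phi(A'')]\ \ge\ \Pr(B)\,\Phi(P)-\delta|U|.$$

*Proof.* Initially $A'=A(P)$. We show that each allocation lowers $\Pr(B)\Phi(A')$ by at most $\delta$ in expectation, conditional on the earlier allocations.

Let $c$ be the next coin. Name the sides $a$ and $a'$ so that $a'$ does not reach $c$ in $S'$. By (I3), every world in which $a'$ reads $c$ is bad.

Suppose that the first rule applies. Since $C\subseteq S'$, side $a'$ does not reach $c$ in $C$, so $a$ receives the coin. Only bad worlds leave $A'$, and $\Phi(A')$ does not decrease.

Suppose that the second rule applies. Let $Y_a$ be the set of worlds in $A'$ in which $a$ reads $c$ and $a'$ does not, and define $Y_{a'}$ symmetrically. Let $\alpha$ and $\alpha'$ be their probabilities. If both are zero, only bad worlds and a null set can leave $A'$, so assume $\alpha+\alpha'>0$.

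Neither side reaches $c$ in $C$. By (I3) and (I2), every world of $(Y_a\cup Y_{a'})\cap B$ is therefore blocked in $C$. Both sets depend only on $U$, so by (I1) they are independent of $B$. A residual sample thus decides the allocation with probability
$$x=\Pr(B)(\alpha+\alpha')/\rho.$$
Given that some sample decides it, $a$ receives $c$ with probability $\alpha/(\alpha+\alpha')$.

If $a$ receives $c$, the worlds removed are all bad and include $Y_{a'}$. So $\Phi(A')$ rises by at least $\alpha'$. If $a'$ receives $c$, the worlds removed are $Y_a$ and those in which both sides read $c$, and the latter are bad. So $\Phi(A')$ falls by at most $\alpha$. Given that some sample decides, the expected change is at least
$$\frac{\alpha}{\alpha+\alpha'}\,\alpha'-\frac{\alpha'}{\alpha+\alpha'}\,\alpha=0.$$

No sample decides with probability $(1-x)^{s_2}$. In that case $\Pr(B)\Phi(A')$ falls by at most $\Pr(B)\alpha\le\rho x$. The expected loss is at most $\rho x(1-x)^{s_2}\le\delta$. ∎

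For a call, let $t$ be the expected number of allocations made by it and by all of its descendants. Say that the call is *accurate* if
$$\Pr(B)\big(\Phi(P)-\mathbb E[\mathrm{Solve}(P,B,h,\ell)]\big)\le\delta t.$$

**Lemma 4.** *A call is accurate in each of the following cases.*

1. *$P$ has no good world, or all of its goals are flat.*
2. *For some available cut, all child calls are accurate.*
3. *For some available proper split, all child calls are accurate for every allocation.*

*Proof.* In case 1, either $\Phi(P)\le0$ or the call returns $\Pr(A(P))\ge\Phi(P)$. In the other cases, the call returns at least the result of the move in question.

In case 2, Lemma 1 shows that $\Phi(P)$ is the sum of $\Phi$ over the children. Their contexts all equal $B$, so we add their inequalities.

In case 3, fix the allocation and a pair $(J_1,J_2)$. For $a=1,2$, define:

- $\mu_a=\Pr(A(P_a))$;
- $g_a$, the probability of the good worlds of $P_a$;
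- $\varphi_a=\max(0,\,2g_a-\mu_a)$;
- $y_a$, the expected result of the child call, and $t_a$, its expected number of allocations.

Both $\varphi_a$ and $y_a$ lie in $[0,\mu_a]$. Writing $z^+=\max(z,0)$, we therefore have
$$y_1y_2\ \ge\ \varphi_1\varphi_2-\mu_2(\varphi_1-y_1)^+-\mu_1(\varphi_2-y_2)^+.$$
By (I1), the context of the first child has probability $\Pr(B)\mu_2$. Its accuracy gives $\Pr(B)\mu_2(\varphi_1-y_1)^+\le\delta t_1$, and the second child is symmetric.

Next, we claim that
$$\varphi_1\varphi_2\ \ge\ 2g_1g_2-\mu_1\mu_2.$$
If $2g_a<\mu_a$ for some $a$, the right side is at most zero. Otherwise the left side exceeds the right by $2(\mu_1-g_1)(\mu_2-g_2)\ge0$. This proves the claim.

A world of $A(P_1)\cap A(P_2)$ is good for $P$ exactly when it is good for both children. These two conditions depend on disjoint sets of coins, so
$$2g_1g_2-\mu_1\mu_2=\Phi\big(A(P_1)\cap A(P_2)\big).$$
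Combining the displays gives
$$\Pr(B)\,y_1y_2\ \ge\ \Pr(B)\,\Phi\big(A(P_1)\cap A(P_2)\big)-\delta(t_1+t_2).$$

The two child calls use independent randomness, so $y_1y_2$ is the expectation of their product. Sum over $(J_1,J_2)$ using Lemma 2, average over the allocation, and apply Lemma 3. The total error is at most $\delta$ times the sum of $|U|$ and the expected number of allocations in the children. This is at most $\delta t$. ∎

It remains to show that the search contains enough proper splits. The *live set* $L(P)$ consists of the non-flat goals, together with all vertices reachable from them in $\mathcal G(S')$ along paths whose vertices after the first lie outside $K$. If $P$ has a good world, every goal is a vertex of $\mathcal G(S')$, and hence so is every member of $L(P)$.

**Lemma 5.** *A call with $|L(P)|<(3/2)^\ell$ and $h\ge3(w+1)\ell$ is accurate.*

*Proof.* We use induction on $\ell$. If $P$ has no good world or $L(P)$ is empty, Lemma 4(1) applies. This includes the case $\ell=0$.

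Otherwise, write $L=L(P)$. Apply (F3) to the subgraph of $\mathcal G(S')$ induced by $L$, obtaining $L_1,D,L_2$. We describe a tree of cuts below $P$. A branch ends as soon as Lemma 4(1) applies to it. At any other problem in the tree, proceed as follows.

- If some member of $D$ is not yet a cut element, cut on it.
- Otherwise, if some $E\in D$ is a non-flat goal, cut on the first element $X$ that the local evaluation of $E$ requests and that is not yet a cut element.
- Otherwise, end the branch.

In the second case, $X$ does not depend on the world. The current problem has a good world, so $E\to X$ is an edge of $\mathcal G(S')$. Also, $X$ is not a cut element of $P$. Hence $X\in L$.

Each member of $D$ causes at most three cuts along a branch: on itself, on its first argument, and on the second argument determined by the value assigned to the first. A branch therefore has at most $3(w+1)$ cuts, and all of them are on members of $L$.

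Consider a problem $P'$ at which a branch ends by the third rule, and let $K'$ be its set of cut elements. Then $D\subseteq K'$, and no member of $D$ is a non-flat goal. A flat goal remains flat after further cuts. Every non-flat goal of $P'$ is thus either a non-flat goal of $P$ or an element on which we have cut. It lies in $L$, and hence in $L_1\cup L_2$.

Let $\Gamma_2$ consist of the non-flat goals in $L_2$, and let $\Gamma_1$ consist of all other goals of $P'$. Take a path in $\mathcal G(S')$ that starts at a non-flat goal in $L_a$ and whose later vertices lie outside $K'$. It stays in $L$, by the definition of the live set, and it avoids $D$. So it stays in $L_a$.

It follows that a coin outside $K'$ is reached by at most one side. A coin in $K'$ is reached only by a side that has it as a goal. The split is therefore proper.

For every allocation, each child on side $a$ has its live set inside $L_a$, and
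$$|L_a|\le\tfrac23|L|<(3/2)^{\ell-1}.$$
At least $3(w+1)(\ell-1)$ cuts remain, so the children are accurate by induction. Lemma 4(3) shows that the call for $P'$ is accurate. Lemma 4(2) then carries accuracy up the tree of cuts to $P$. ∎

A root problem either has no good world or has a live set of size at most $n<(3/2)^{\ell_0}$. In both cases its call is accurate. Its context has probability 1, and
$$\Phi(P_v)=2m_{S'}(v)-m_W(v)\ge2m_{S'}(v)-p(v).$$
Take $\delta_v=\delta t_v$, where $t_v$ is the expected number of allocations in this call. Proposition 3 gives $\sum_vt_v\le T$. If $v$ does not occur in $W$, then $m_{S'}(v)=0$, and the inequality holds with $\delta_v=0$. This proves Theorem 1. ∎

### A.5 PROOF OF PROPOSITION 4

The ratio $V(q)/(1-V(\bot))$ is nondecreasing in both coordinates, which gives the nesting of the lower bounds. A completion satisfies $\Pr(\hat R=q)\ge V'(q)$ and $\Pr(\hat R\ne\bot)\le1-V'(\bot)$, which gives their validity. The statements about upper bounds follow by applying these facts to all query values other than $q$. ∎

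### A.6 PROOF OF THEOREM 2

The coordinatewise maximum of certified vectors is certified. Part (a) therefore follows from Propositions 3 and 4.

For (b), we may decrease $\eta$ by a factor of at most 2 so that $1/\eta$ is an integer. Put $\gamma=(2+\eta)\varepsilon$ and $r=r_S$. Every gap is at most 1, so assume $\gamma<1$.

Consider a trial with parameters $n,w,\eta$ and the index $i$ from Proposition 1. Then $C\subseteq S$ and $\rho\le(n+1)r$. If $\rho=0$, the trial achieves gap 0. So assume $\rho>0$, which implies $r>0$.

**Success probability of the trial.** Define
$$\Lambda(V)=(1-\gamma)V(\bot)+\sum_{v\ne\bot}V(v).$$
The coefficients of $\Lambda$ lie in $[0,1]$, and $\operatorname{gap}(V)\le\gamma$ exactly when $\Lambda(V)\ge1-\gamma$. Since $r=\varepsilon(1-m_S(\bot))$,
$$\Lambda(m_S)=1-\gamma+\gamma\big(1-m_S(\bot)\big)-r=1-\gamma+(1+\eta)r.$$
Let $\Delta=\Lambda(p)-\Lambda(m_S)$. We have $m_S\le p$ and $\sum_vp(v)\le1$, so $0\le\Delta\le r$.

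Apply Theorem 1 with $S'=S\cap W$, and then average over $W$. We have $\Lambda(m_S)-\Lambda(m_{S'})\le r_{S'}-r$. We also have $\rho T/s_2\le\eta r/4$, by the choice of $s_2$. Together with Proposition 2, these give
$$\mathbb E[\Lambda(p)-\Lambda(V)]\ \le\ 2\Delta+2\,\mathbb E[r_{S'}-r]+\frac{\eta r}4\ \le\ \Delta+r+\frac{\eta r}2.$$

The quantity $\Lambda(p)-\Lambda(V)$ is nonnegative because $V$ is certified. If $\operatorname{gap}(V)>\gamma$, it exceeds $\Delta+r+\eta r$. Markov's inequality gives
$$\Pr\big(\operatorname{gap}(V)>\gamma\big)\le\frac{\Delta+r+\eta r/2}{\Delta+r+\eta r}\le1-\frac\eta6.$$

**Running time.** The trial makes at most $T$ calls and draws at most $s_1+Ts_2$ residual samples. Testing whether a sample lies in $A'\cap B$ requires polynomially many local evaluations in $W$, each of which takes polynomial time with caching. Every number returned by Solve is the probability of an event on the coins of $W$, so it has $N^{O(1)}$ bits. The trial therefore finishes within $b_0=(n/\eta)^{O(w\log n)}$ steps. We may take $b_0$ to be a power of two that is at least $\max(n,w,6/\eta)$.

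Stage $b$ takes $O(b^c)$ steps for an absolute constant $c$. Each stage $b=2^jb_0$ with $j\ge0$ completes $b$ independent copies of our trial. All of them fail with probability at most $(1-\eta/6)^b\le e^{-2^j}$. Once one succeeds, Proposition 4 shows that the reported gap stays at most $\gamma$. The expected time until this happens is
$$O(b_0^c)\Big(1+\sum_{j\ge0}2^{c(j+1)}e^{-2^j}\Big)=O(b_0^c)=(n/\eta)^{O(w\log n)}.\qquad∎$$
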